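# A short convergence proof for projection algorithms with dynamic stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Shi and Chen studied an incremental gradient projection algorithm for minimizing a sum of convex functions over a finite intersection of closed convex sets in a Hilbert space. Their main theorem asserts weak convergence to an optimal solution under a dynamic stepsize of Polyak type. We give a short, self-contained proof. Each gradient cycle is estimated at its endpoint, where the length of the cycle controls all the errors at once. A single descent inequality then yields both feasibility and optimality, for a wider range of relaxation parameters. We also make explicit two conditions used in the original proof, and show by examples that the theorem fails without either of them.

**Keywords:** Composite minimization, incremental gradient method, projection algorithm, dynamic stepsize.

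**2020 MSC:** 90C25, 65K05, 47J25.

## 1. Introduction

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space $H$, and let $f_1,\dots,f_M:H\to\mathbb R$ be convex and differentiable. This paper concerns the problem

$$\min_{x\in C} f(x),\qquad f=\sum_{j=1}^M f_j,\qquad C=\bigcap_{i=1}^N C_i. \tag{1.1}$$

Incremental methods treat the components $f_j$ one at a time; see the survey [3]. Bertsekas [2] introduced a one-parameter family joining the incremental gradient method to steepest descent. Nedić and Bertsekas [6] proved that the incremental subgradient method converges under a version of Polyak's stepsize [8], in finite dimensions and with exact projections onto $C$.

Yang and Xu [11] combined a gradient cycle with an average of the projections $P_{C_i}$. Shi, Ansari, Wen and Yao [9] extended that scheme as follows.

**Algorithm 1.1.** Fix $\mu\ge0$, positive numbers $\beta_1,\dots,\beta_N$ with sum $1$, and $x_0\in H$. Given $x_n$ and a stepsize $\alpha_n\ge0$, compute

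$$\begin{cases}
x_{n,0}=x_n,\\[2pt]
x_{n,j}=x_n-\alpha_n\sum_{k=1}^{j}\omega_{k,j}\nabla f_k(x_{n,k-1}),\quad 1\le j\le M,\\[2pt]
x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}(x_{n,M}),
\end{cases}$$

where

$$\omega_{k,j}=\frac{1+\mu+\dots+\mu^{j-k}}{1+\mu+\dots+\mu^{M-k}},\qquad 1\le k\le j\le M.$$

We shall use only that $0\le\omega_{k,j}\le1$ and $\omega_{k,M}=1$.

The papers [9, 11] treat diminishing stepsizes. The main theorem of Wu, Shi and Chen [10, Theorem 3.2] treats a dynamic stepsize based on the optimal value, and theirs is the only proof of it that we know. They expand the squared distance to a solution at the starting point of a cycle and bound three error terms separately, as is also done in [5, Lemmas 4.1 and 4.2]. They pass to the limit to control the function values, then estimate the distance again to control the constraints. They finish with the demiclosedness principle and Opial's lemma.

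Our aim is to simplify this proof. We expand at the *endpoint* of the cycle, as is customary for a proximal step [3, Proposition 2.1]. The observation that makes this work is that the route from $x_n$ to $x_{n,M}$ through any one intermediate point has length at most $\alpha_nML$, where $L$ bounds the gradients. There is then one error term and one descent inequality, and no fixed point theory is needed. The remaining ingredients are classical: Fejér monotonicity [1] and Opial's argument for the uniqueness of a weak cluster point [7], which we write out.

The statement in [10] needs two clarifications. Its proof uses the bound $L$ for $\nabla f_j(x_n)$, although the printed hypothesis lists only $\nabla f_j(x_{n,j-1})$. Also, the algorithm there requires positive stepsizes, while the stepsize formula can be negative at an infeasible point. We state both gradient bounds and truncate the stepsize at zero. Thus we assume nothing beyond what the original proof uses, and Section 3.2 shows that the assertion is false if either condition is dropped.

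## 2. Preliminaries

Write $f^*=\inf_C f$ and $S=\{z\in C: f(z)=f^*\}$. As in [10], we assume throughout that $S\ne\emptyset$. Weak convergence is denoted by $\rightharpoonup$.

We use the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The projection onto a nonempty closed convex set $K$ satisfies

$$\|P_Ky-z\|^2\le\|y-z\|^2-\|P_Ky-y\|^2,\qquad y\in H,\ z\in K. \tag{2.1}$$

A differentiable convex function $\varphi$ satisfies

$$\langle\nabla\varphi(u),v-u\rangle\le\varphi(v)-\varphi(u),\qquad u,v\in H. \tag{2.2}$$

The gradient boundedness assumption, in its usual form (see [6] or [5, (25)]), is that for some $L>0$,

$$\|\nabla f_j(x_{n,j-1})\|\le L,\qquad \|\nabla f_j(x_n)\|\le L,\qquad 1\le j\le M,\ n\ge1. \tag{2.3}$$

From now on $n\ge1$, and we abbreviate

$$y_n=x_{n,M},\qquad r_n=\alpha_nML.$$

**Lemma 2.1.** *If the iterates of Algorithm 1.1 satisfy (2.3), then $\|x_n-y_n\|\le r_n$ and*

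$$\|y_n-z\|^2\le\|x_n-z\|^2-2\alpha_n\big(f(x_n)-f(z)\big)+2r_n^2,\qquad z\in H. \tag{2.4}$$

*Proof.* Put $u_j=x_{n,j-1}$ and $g_j=\nabla f_j(u_j)$. Then $x_n-y_n=\alpha_n\sum_{k=1}^M g_k$, which gives the first claim. For each $j$, the algorithm provides coefficients $t_k\in[0,1]$, zero for $k\ge j$, such that

$$x_n-u_j=\alpha_n\sum_{k=1}^M t_kg_k,\qquad u_j-y_n=\alpha_n\sum_{k=1}^M(1-t_k)g_k.$$

Hence

$$\|x_n-u_j\|+\|u_j-y_n\|\le r_n. \tag{2.5}$$

Applying (2.2) and (2.3), first at $u_j$ and then at $x_n$, we obtain

$$\begin{aligned}
\langle g_j,z-y_n\rangle&\le f_j(z)-f_j(u_j)+L\|u_j-y_n\|\\
&\le f_j(z)-f_j(x_n)+L\big(\|x_n-u_j\|+\|u_j-y_n\|\big).
\end{aligned} \tag{2.6}$$

Multiply by $2\alpha_n$, sum over $j$ and use (2.5):

$$\|y_n-z\|^2-\|x_n-z\|^2\le2\langle x_n-y_n,z-y_n\rangle\le2\alpha_n\big(f(z)-f(x_n)\big)+2r_n^2.\qquad\square$$

## 3. Convergence analysis

### 3.1. Dynamic stepsize for known $f^*$

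Consider the stepsize

$$\alpha_n=\lambda_n\frac{\max\{f(x_n)-f^*,\,0\}}{5M^2L^2},\qquad 0<\underline\lambda\le\lambda_n\le\bar\lambda<5. \tag{3.1}$$

This agrees with the stepsize of [10] whenever the latter is nonnegative, and the range $\bar\lambda<2$ imposed there is included. Truncation at zero is a known device for infeasible iterates; see [4, Remark 2].

**Theorem 3.1.** *Suppose that Algorithm 1.1 is run with the stepsize (3.1) and that (2.3) holds. Then there is $x^*\in S$ such that*

(i) *$x_n\to x^*$ in norm, if $H$ is finite dimensional;*

(ii) *$x_n\rightharpoonup x^*$, if $H$ is arbitrary.*

*Proof.* It suffices to prove (ii). Put $p_{n,i}=P_{C_i}y_n$ and $c=10/\bar\lambda-2>0$. By (3.1), we have $\alpha_n(f(x_n)-f^*)=5r_n^2/\lambda_n$. So for every $z\in S$, convexity of $\|\cdot\|^2$, (2.1) and (2.4) give

$$\|x_{n+1}-z\|^2\le\sum_{i=1}^N\beta_i\|p_{n,i}-z\|^2\le\|x_n-z\|^2-c\,r_n^2-\sum_{i=1}^N\beta_i\|p_{n,i}-y_n\|^2. \tag{3.2}$$

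Thus $\|x_n-z\|$ converges, $\{x_n\}$ is bounded, and the subtracted terms tend to zero. In particular, $r_n\to0$ and $\|p_{n,i}-x_n\|\le\|p_{n,i}-y_n\|+r_n\to0$ for each $i$.

Suppose that $x_{n_k}\rightharpoonup w$. The points $p_{n_k,i}\in C_i$ also converge weakly to $w$, so $w\in C$. By (2.2) and (3.1),

$$f(w)+\langle\nabla f(w),x_{n_k}-w\rangle\le f(x_{n_k})\le f^*+\frac{5ML}{\underline\lambda}\,r_{n_k}.$$

Letting $k\to\infty$ gives $f(w)\le f^*$, so $w\in S$.

If $w,w'$ are two weak cluster points, both therefore lie in $S$, and

$$2\langle x_n,w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2$$

converges. Its limit equals both $2\langle w,w-w'\rangle$ and $2\langle w',w-w'\rangle$, so $w=w'$. The bounded sequence $\{x_n\}$ has exactly one weak cluster point, which lies in $S$, and hence converges weakly to it. $\square$

**Remark 3.2.** A small change, not needed above, extends the theorem to $\bar\lambda<10$. In our normalization, this is the range obtained in [6] for the classical incremental method. Replace $y_n$ in (2.6) by

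$$m_j=x_n-\alpha_n\big(g_1+\dots+g_{j-1}+\tfrac12g_j\big).$$

The argument for (2.5) gives $\|x_n-u_j\|+\|u_j-m_j\|\le\alpha_nL(j-\frac12)$. Since

$$\|y_n-z\|^2-\|x_n-z\|^2=2\alpha_n\sum_{j=1}^M\langle g_j,z-m_j\rangle
\quad\text{and}\quad\sum_{j=1}^M(2j-1)=M^2,$$

inequality (2.4) holds with $r_n^2$ in place of $2r_n^2$. The proof of Theorem 3.1 then applies with $c=10/\bar\lambda-1$.

### 3.2. Necessity of the two conditions

The second bound in (2.3) is absent from the printed condition [10, (2.1)]. It enters the proof of [10, Lemma 2.3] through the estimate $\langle\nabla f_j(x_n),x_{n,j}-x_n\rangle\ge-L\|x_{n,j}-x_n\|$. It cannot be omitted, even for quadratic functions and positive stepsizes.

**Example 3.3.** Take $H=C_1=\mathbb R$, $N=1$, $M=2$, $\mu=1$ and

$$f_1(t)=t^2,\qquad f_2(t)=79t^2,\qquad L=2,\qquad\lambda_n=1,\qquad x_0=1.$$

Here $f^*=0$ and $\omega_{1,1}=1/2$. If $|x_n|=1$, then $\alpha_n=80/80=1$, $x_{n,1}=0$ and $x_{n+1}=-x_n$. The first bound in (2.3) holds for every $n$, since $|f_1'(x_{n,0})|=2$ and $f_2'(x_{n,1})=0$. Nevertheless, $x_n=(-1)^n$ diverges.

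Negative stepsizes cannot be admitted either.

**Example 3.4.** Take $H=\mathbb R$, $M=1$, $N=2$, $C_1=\{0\}$, $C_2=\mathbb R$, $(\beta_1,\beta_2)=(1/5,4/5)$ and

$$f(t)=2t^2-3t,\qquad L=1,\qquad\lambda_n=5/4,\qquad x_0=1.$$

Then $f^*=0$, $f(1)=-1$ and $f'(1)=1$. Without the truncation in (3.1), $x_n=1$ gives $\alpha_n=-1/4$, $y_n=5/4$ and $x_{n+1}=1$. Both bounds in (2.3) hold, but the sequence stays at an infeasible point.

## 4. Conclusion

The length bound (2.5) shows that a gradient cycle satisfies the estimate (2.4) for any intermediate weights in $[0,1]$. Together with the projection inequality, this gives (3.2), from which the convergence theorem of Wu, Shi and Chen follows directly. The proof covers every $\mu\ge0$ and every real Hilbert space, and it allows larger relaxation parameters than the original.
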